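# The Cost of the Maximal Selector in Supervised Pattern Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block loss of Huggins and Rudin is the root-mean-square error of a pattern discovery function over selected subsets of a block. Selecting every subset is ideal but takes exponential time. We determine how many subsets must be examined to estimate the ideal risk to within $\epsilon$, uniformly over a class of binary rules applied to black-box features. For every nontrivial class of finite VC dimension, the answer has order $\epsilon^{-2}$, $\epsilon^{-2}\log\frac1\epsilon\log\log\frac1\epsilon$, or $\epsilon^{-2}\log^2\frac1\epsilon$. These rates correspond to finite classes, infinite classes of finite star number, and classes of infinite star number. In VC dimension $d$ the worst case is $\Theta(d\epsilon^{-2}\log^2\frac1\epsilon)$, even if one only seeks a near-optimal rule. The lower bounds allow fully adaptive choices of subsets. For infinite classes they are attained by a selector that never looks at the features.

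## 1 Introduction

In *block pattern discovery* [8], a learner receives blocks of observations, each partitioned into patterns, and seeks a function that recognizes subsets of patterns. The loss on a block is the root-mean-square error over the subsets chosen by a *selector*. Huggins and Rudin regard the maximal selector, which chooses all subsets, as ideal. Their Theorem 3.2 implies that $O(d/\epsilon^2)$ blocks determine its risk to within $\epsilon$, uniformly over a class of VC dimension $d$. Because a block has exponentially many subsets, they suggest using a smaller selector. We ask how small the selector can be if the guarantee for the ideal risk is to survive.

Crime series detection [16] illustrates the question. A block of sixty burglaries has more than $10^{18}$ subsets, and scoring a subset requires computing its similarity features. An analyst may want to compare a few fixed rules, tune a threshold on one score, or learn weights for several scores. We will see that the corresponding classes have three different costs.

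The difficulty comes from the square root in the loss. Without it, one random subset per block would suffice. With it, rare errors matter. Suppose errors are scattered independently at rate $1/(4k)$ over the subsets of a large block. A selector that keeps $k$ subsets reports zero loss with probability at least $3/4$, although the ideal loss is about $1/(2\sqrt k)$. Simply reporting the loss on the selected subsets therefore calls for order $\epsilon^{-2}$ subsets per block, or $d\epsilon^{-4}$ over the training set.

We show that the total can be reduced to $d\epsilon^{-2}\log^2(1/\epsilon)$ without increasing the order of the number of blocks, and that no procedure does better in general. We also find the exact dependence on $\epsilon$ for each individual class. Adaptivity saves a logarithm for finite classes, but only a constant factor for infinite ones.

For a single rule, the risk is a nested expectation. Multilevel Monte Carlo [3] and its randomized form [11] are the standard tools for such quantities. Lee and Valiant [9] prove fully adaptive lower bounds for estimating a mixture of coins, and moment matching gives lower bounds when each coin is tossed a fixed number of times [14]. The recent paper [17] uses perturbations at several scales to bound the adaptive and nonadaptive costs of nested expectations with convex penalties. Upper bounds for optimizing nested expectations appear in [7, 13]. We know of no earlier matching bounds for estimating nested expectations uniformly over a VC class. That is our contribution; the finite case is included to complete the classification.

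Our analysis also draws on learning theory. The star number was introduced by Hanneke and Yang [6] for active learning. It governs logarithmic factors in realizable learning [4] and the dimension of families of version spaces [5]. Sabato and Tishby [12] showed that grouping examples into bags can raise the VC dimension by a logarithmic factor, which corresponds to one of our two logarithms.

Section 2 sets up the query model. Sections 3 and 4 give the bounds for estimating and for minimizing the risk. Section 5 presents the optimal selector and its applications. Longer proofs are in the appendices.

## 2 The Subset Query Problem

Let $\mathcal X$ be an infinite observation space. A block $Q$ is a finite collection of disjoint finite patterns with non-empty union $X_Q$. Write $\mathscr S(X_Q)$ for the non-empty subsets of $X_Q$. The label $I_Q(U)$ of such a subset is 1 if $U$ lies inside one pattern and 0 otherwise.

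We consider pattern discovery functions $f(X,U)=h(\phi(X,U))$. Here $\phi$ is a feature map into a space $\mathcal Z$, and the rule $h$ belongs to a known class $\mathcal H\subseteq\{0,1\}^{\mathcal Z}$. We take $\mathcal H$ countable to avoid questions of measurability. Let $p_h(Q)$ be the fraction of $U\in\mathscr S(X_Q)$ with $h(\phi(X_Q,U))\ne I_Q(U)$. Under the maximal selector, the true and empirical risks of [8] are

$$R(h)=\mathbb E_{Q\sim\mathcal D}\sqrt{p_h(Q)},\qquad \hat R_n(h)=\frac1n\sum_{b=1}^n\sqrt{p_h(Q_b)}.$$

The proof of [8, Theorem 3.2] applies to deviations of either sign. Combined with the standard covering bound for VC dimension at most $d$, where $d\ge1$, it gives

$$\mathbb E\sup_h|\hat R_n(h)-R(h)|\le C\sqrt{d/n}.\tag{2.1}$$

A *procedure* may draw labeled blocks from $\mathcal D$ and use private randomness at no cost. It learns about $\phi$ only through *queries*, each of which reveals $\phi(X_Q,U)$ for one subset of a drawn block. It is *oblivious* if its queries do not depend on earlier answers. The selectors of [8], being functions of $Q$ alone, are oblivious.

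**Definition 2.1.** Let $m(\mathcal H,\epsilon)$ be the least $m$ for which some procedure makes at most $m$ queries and, for every $\mathcal D$ and $\phi$, returns $\tilde R$ with
$$\Pr\Big[\sup_{h}|\tilde R(h)-R(h)|\le\epsilon\Big]\ge 2/3.$$
Define $m_{\rm obl}(\mathcal H,\epsilon)$ in the same way for oblivious procedures.

**Definition 2.2.** Labeled points $(z_1,y_1),\dots,(z_k,y_k)$ form a *star* if there are $h_1,\dots,h_k\in\mathcal H$ with $h_j(z_i)\ne y_i$ exactly when $i=j$. The *star number* $\mathfrak s$ is the supremum of the sizes of stars.

This differs from the definition in [6] by at most one. The VC dimension is at most $\mathfrak s$.

Throughout, $L=\log(1/\epsilon)$ and $\epsilon$ is below a small absolute constant. The letters $c,C$ denote positive absolute constants.

Our lower bounds use *coin games*. A game has $n$ blocks and a finite set of coins. Coin $i$ has a hidden bias $x_{b,i}$ in block $b$. A *toss* of block $b$ reveals a vector $\xi$ of independent $\mathrm{Bernoulli}(x_{b,i})$ variables, one for every coin. A *strategy* decides adaptively which block to toss next. Given a label $y$ and maps $\zeta_b$ from outcomes to features, put

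$$\bar R(h)=\frac1n\sum_{b=1}^n\sqrt{\Pr[h(\zeta_b(\xi))\ne y\mid x_b]}.$$

**Lemma 2.1.** *For each $\gamma>0$ there are a distribution $\mathcal D$, not depending on the biases, and a random feature map $\phi$ with the following properties.*

1. *A procedure with $m$ queries can be simulated by a strategy with at most $m$ tosses. If the procedure is oblivious, the toss counts are chosen in advance.*
2. *Whatever the biases, $\sup_h|R(h)-\bar R(h)|\le\gamma$ with probability at least $1-\gamma$.*

*Proof.* Take disjoint sets $X_1,\dots,X_n$ of a large common size. If $y=1$, make each set a single pattern. If $y=0$, split each into patterns of bounded size. Let $\mathcal D$ be uniform on these blocks. Set $\phi(X_b,U)=\zeta_b(\xi_{b,U})$, using an independent toss of block $b$ for each $U$. Each new query then corresponds to a fresh toss, which proves the first claim.

As the size grows, the fraction of subsets with label $y$ tends to one. By Chebyshev's inequality, the frequencies of the finitely many possible features converge to their probabilities, uniformly in the biases. This proves the second claim. ∎

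## 3 Query Bounds for Uniform Risk Estimation

**Theorem 3.1.** *Let $\mathcal H$ have finite VC dimension and contain a nonconstant rule. Up to factors depending only on $\mathcal H$, the query costs are as follows.*

| Class | $m(\mathcal H,\epsilon)$ | $m_{\rm obl}(\mathcal H,\epsilon)$ |
|---|---|---|
| finite | $\epsilon^{-2}$ | $\epsilon^{-2}L$ |
| infinite, $\mathfrak s<\infty$ | $\epsilon^{-2}L\log L$ | $\epsilon^{-2}L\log L$ |
| $\mathfrak s=\infty$ | $\epsilon^{-2}L^2$ | $\epsilon^{-2}L^2$ |

*Proof.* Appendix C combines the three lemmas below with the algorithm of Section 5. ∎

### 3.1 The planted game

For small $\eta>0$, put $J=\lfloor\frac15\log_2(1/\eta)\rfloor$ and $u_j=4^j\eta^2$ for $1\le j\le J$. Let

$$\pi=\frac12\delta_0+\frac1{2J}\sum_{j=1}^J\delta_{u_j}.$$

Obtain $\pi'$ from $\pi$ by moving the fraction $2^{-j}=\eta/\sqrt{u_j}$ of each atom $u_j$ to zero. Then

$$\int\sqrt x\,d\pi-\int\sqrt x\,d\pi'=\eta/2.\tag{3.1}$$

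Write $\pi_k$ and $\pi'_k$ for the laws of $k$ flips of one coin whose bias is drawn from $\pi$ or $\pi'$. The difference (3.1) is spread over $J$ scales, and a given value of $k$ is efficient at only a few of them.

**Lemma 3.1.** *For every $k$, $\chi^2(\pi'_k\|\pi_k)\le41k\eta^2/J$.*

*Proof.* This is shown in Appendix A. ∎

The *planted game* has $M=64^J$ coins and $n=8^J$ blocks. A coin $\theta$ is chosen uniformly. Given $\theta$, all biases are independent, with law $\pi'$ for coin $\theta$ and law $\pi$ for the others.

Given a star $(z_0,y),\dots,(z_M,y)$ with rules $h_0,\dots,h_M$, let $\zeta_b(\xi)=z_i$, where $i$ is the first coin showing 1. If no coin shows 1, let $\zeta_b(\xi)=z_0$.

**Lemma 3.2.** *As $\eta\to0$, the planted game has the following properties.*

1. *With probability $1-o(1)$, $\bar R(h_i)\ge\bar R(h_\theta)+\eta/3$ for all $i\in\{1,\dots,M\}\setminus\{\theta\}$.*
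2. *Every strategy with at most $J^2/(200\eta^2)$ tosses identifies $\theta$ with probability at most $1/5+o(1)$.*

The idea behind the second claim is that a strategy's allocation of tosses to blocks can be described with far fewer bits than there are coins. It therefore cannot be tailored to most of them.

*Proof.* In block $b$, rule $h_i$ errs with probability $x_{b,i}\prod_{i'<i}(1-x_{b,i'})$. The square root of this number differs from $\sqrt{x_{b,i}}$ by at most $Mu_J^{3/2}\le2^{-J}\eta$. Moreover $0\le\sqrt{x_{b,i}}\le2^J\eta$. By Hoeffding's inequality, all $M$ averages $n^{-1}\sum_b\sqrt{x_{b,i}}$ lie within $\eta/20$ of their means, except with probability $2M\exp(-2^J/200)=o(1)$. The first claim now follows from (3.1).

For the second claim, let $m=\lfloor J^2/(200\eta^2)\rfloor$. Let $P_i$ be the law given $\theta=i$, and let $P_0$ be the law under which every bias is drawn from $\pi$. Generate an infinite sequence of tosses for each block in advance.

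An *allocation* is a vector $\mathbf k=(k_1,\dots,k_n)$ of nonnegative integers with sum at most $m$. Let $\Lambda_i(\mathbf k)$ be the likelihood ratio of $P_i$ to $P_0$ on the first $k_b$ tosses of each block $b$. It depends only on the outcomes of coin $i$. For fixed $\mathbf k$, these $M$ ratios are therefore i.i.d. under $P_0$, with mean one. By Lemma 3.1,

$$\mathbb E_0\Lambda_i(\mathbf k)^2=\prod_b\big(1+\chi^2(\pi'_{k_b}\|\pi_{k_b})\big)\le e^{41J/200}\le2^{J/2}.$$

Since $\min(\Lambda,2^J)\ge\Lambda-2^{-J}\Lambda^2$, the ratios truncated at $2^J$ have mean at least $0.9$ for large $J$. By Hoeffding's inequality,

$$\frac1M\sum_{i=1}^M\min\big(\Lambda_i(\mathbf k),2^J\big)\ge0.8\tag{3.2}$$

fails with $P_0$-probability at most $\exp(-16^J/50)$. There are at most $(m+1)^n=\exp(O(J8^J))$ allocations. Hence, with $P_0$-probability $1-o(1)$, (3.2) holds for all of them simultaneously.

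Now fix the private randomness of a strategy. Let $\hat{\mathbf k}$ be its final allocation and $\hat\theta$ its answer. A given transcript occurs exactly when the corresponding initial segments of the toss sequences take the recorded values. Its likelihood ratio is therefore $\Lambda_i(\hat{\mathbf k})$. The error probability is

$$\frac1M\sum_iP_i[\hat\theta\ne i]=\mathbb E_0\,\frac1M\sum_{i\ne\hat\theta}\Lambda_i(\hat{\mathbf k})\ge(1-o(1))\Big(0.8-\frac{2^J}M\Big),$$

which proves the second claim. ∎

### 3.2 The nested game

A class of finite star number cannot accommodate the planted game. For such classes we use one coin per scale.

In this subsection, put $J=\lfloor\log_2(1/\eta)\rfloor-5$ and index the coins by $j=3,\dots,J+2$. Let $v_j=4^{-j}$. The law $\mu_j$ gives mass $\frac12 3^{-r}$ to $4^rv_j$ for $0\le r\le j-1$. Its remaining mass, which is at least $1/4$, lies at zero. Define

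$$\kappa_j=\delta_{v_j}-\tfrac34\delta_0-\tfrac14\delta_{4v_j},\qquad\mu'_j=\mu_j+\eta2^j\kappa_j.$$

We have $|\kappa_j|\le3\mu_j$ and $\eta2^j\le1/8$. Thus $\mu_j'$ is a probability measure and

$$1/2\le d\mu'_j/d\mu_j\le3/2.\tag{3.3}$$

The *nested game* has a parameter $\sigma\in\{0,1\}^J$, indexed by the coins, and any number of blocks. All biases are independent. Those of coin $j$ have law $\mu_j$ if $\sigma_j=0$ and law $\mu'_j$ otherwise. For the biases $x$ of a single block, put

$$r_j(\sigma)=\mathbb E_\sigma\sqrt{1-\textstyle\prod_{i\ge j}(1-x_i)}.$$

**Lemma 3.3.** *For small $\eta$, the nested game has the following properties.*

1. *If $\sigma\ne\sigma'$, then $\max_j|r_j(\sigma)-r_j(\sigma')|\ge3\eta/8000$.*
2. *A strategy that recovers every $\sigma$ with probability at least $0.6$ needs a budget of at least $c\eta^{-2}J\log J$ tosses.*

*Proof.* This is shown in Appendix B. ∎

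The heavy upper tail of $\mu_j$ is what defeats adaptivity here. An early 1 on coin $j$ most likely comes from a large bias, and the large biases carry no information about $\sigma_j$.

*Remark 1.* The lower bounds hold even when $\mathcal D$ is known and uniform on finitely many blocks. They therefore also apply to approximating the empirical risk of [8].

## 4 Query Bounds for Risk Minimization

A learner need not estimate every risk in order to choose a good rule. It could, for example, discard poor rules early. In the worst case this saves only a constant factor.

**Theorem 4.1.** *Let $d\ge1$.*

1. *For every class of VC dimension at most $d$, an oblivious procedure using $Cd\epsilon^{-2}$ blocks and $Cd\epsilon^{-2}L^2$ queries estimates all risks to within $\epsilon/3$, with probability at least $2/3$. It thereby finds $\hat h\in\mathcal H$ with $R(\hat h)\le\inf_hR(h)+\epsilon$.*
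2. *For every $\epsilon$, there is a class of VC dimension $d$ for which any procedure that finds such an $\hat h$ with probability at least $2/3$, for all $\mathcal D$ and $\phi$, needs a budget of at least $cd\epsilon^{-2}L^2$ queries.*

*Proof.* The first claim follows from (2.1) and Theorem 5.1, as explained after that theorem.

For the second, let $\eta=400\epsilon$ and take $J$ and $M$ from the planted game. On $\mathcal Z=\{1,\dots,d\}\times\{0,\dots,M\}$, consider the rules

$$h_\theta(a,i)=\mathbb I(i=\theta_a),\qquad\theta\in\{1,\dots,M\}^d.$$

This class has VC dimension $d$. Apply Lemma 2.1 with $y=0$ to $d$ independent planted games on disjoint sets of observations. Game $a$ uses the features $(a,i)$ and has planted coin $\theta_a^*$. Mix the $d$ block distributions equally. The risk then has the form $R(h_\theta)=d^{-1}\sum_aR_a(\theta_a)$.

Call game $a$ *separated* if $\theta_a^*$ minimizes $R_a$ by a margin of at least $\eta/4=100\epsilon$. By Lemma 3.2, with $\gamma$ small in Lemma 2.1, each game is separated with probability at least $0.99$. An $\epsilon$-optimal rule has the wrong coordinate in at most $d/100$ separated games. A procedure with $m$ queries spends more than $100m/d$ queries on at most $d/100$ games.

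By averaging, there is an $a$ such that, with probability at least $2/3-0.03>1/2$, the procedure identifies $\theta^*_a$ and spends at most $100m/d$ queries on game $a$. Simulate the other games privately, and stop if this budget would be exceeded. The result is a strategy for a single planted game. Lemma 3.2 forces $100m/d>J^2/(200\eta^2)$. ∎

*Remark 2.* Theorem 4.1 concerns the worst class of each dimension, with the output chosen from that class. We do not classify the cost of minimization class by class.

## 5 Algorithms and Applications

Put $a_t=\binom{2t-2}{t-1}4^{1-t}$, so that $\sum_{t\ge1}a_tx^{t-1}=(1-x)^{-1/2}$. Let $T$ be the time of the first error in independent trials with error rate $p$. With $a_\infty=0$,

$$\mathbb E\,a_T=\sum_{t\ge1}a_t\,p(1-p)^{t-1}=\sqrt p.\tag{5.1}$$

This series is familiar from the simulation of a $\sqrt p$-coin by a $p$-coin; see [10]. We combine it with random truncation, as in [11].

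---

**Algorithm 5.1 (harmonic selector).**

**Input:** Training blocks $Q_1,\dots,Q_n$, an accuracy $\epsilon$, and a number of rounds $N$.

**Output:** An estimate $\tilde R(h)$ for every $h\in\mathcal H$.

Set $\tau=\lceil16/\epsilon^2\rceil$ and run $N$ independent rounds of the following steps.

*Step 1.* Choose a training block $Q$ uniformly. Draw $K\in\{1,\dots,\tau\}$ with $\Pr[K\ge t]=1/t$ for $t\le\tau$. Query $K$ independent uniform members of $\mathscr S(X_Q)$.

*Step 2.* If $h$ first errs on the $t$-th queried subset, set $g_h=ta_t$. If it errs on none, set $g_h=0$.

Return the average $\tilde R(h)$ of the $N$ values of $g_h$.

---

The selected subsets do not depend on the features or on $h$. Their expected total number is $N\sum_{t\le\tau}1/t=O(NL)$.

**Theorem 5.1.** *For any training blocks, $\sup_h|\tilde R(h)-\hat R_n(h)|\le\epsilon/2$ with probability at least $0.9$, provided one of the following holds:*

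1. *$\mathcal H$ is finite and $N\ge C|\mathcal H|\epsilon^{-2}$;*
2. *$\mathfrak s<\infty$ and $N\ge C_{\mathfrak s}\,\epsilon^{-2}\log L$, where $C_{\mathfrak s}$ depends only on $\mathfrak s$;*
3. *$\mathcal H$ has VC dimension at most $d$, where $d\ge1$, and $N\ge Cd\epsilon^{-2}L$.*

*Proof.* This is shown in Appendix D. ∎

To estimate the true risk, take $n\ge Cd/\epsilon^2$. By (2.1), $\hat R_n$ is then uniformly within $\epsilon/2$ of $R$ with probability at least $0.9$. Abort if the number of queries would exceed ten times its expectation. The total failure probability is at most $0.3$.

*Remark 3.* The third case extends to $[0,1]$-valued rules of pseudo-dimension $d$. For each query, draw $V$ uniformly from $[0,1]$. Replace $h(z)$ by $\mathbb I(h(z)>\sqrt V)$ if the label $y$ is 0, and by $\mathbb I(h(z)>1-\sqrt V)$ if it is 1. The error probability becomes $(h(z)-y)^2$. The thresholded rules have VC dimension $d$ as functions of the feature and the threshold, so the same proof applies.

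### 5.1 Application to Tuning a Cohesion Threshold

Suppose $\phi$ is a real-valued cohesion score, and the analyst wants the risk of every rational threshold. This class is infinite and has star number two. Estimating the whole risk curve costs $\Theta(\epsilon^{-2}L\log L)$ evaluations of the score. Estimating one point on the curve adaptively costs only $\Theta(\epsilon^{-2})$.

### 5.2 Application to Weighting Similarity Measures

Suppose $\phi$ lists a fixed number of similarity measures, at least two, and $\mathcal H$ consists of thresholded rational linear combinations of them. Points in convex position form arbitrarily large stars. Uniform risk estimation therefore costs $\Theta(\epsilon^{-2}L^2)$ evaluations. In both applications the harmonic selector is optimal up to constants, even among adaptive procedures.

## A Proof of Lemma 3.1

The claim is that $\chi^2(\pi'_k\|\pi_k)\le41k\eta^2/J$.

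*Proof.* We may assume $k\ge1$. The number $s$ of ones is a sufficient statistic. Let $b_j(s)$ be the $\mathrm{Binomial}(k,u_j)$ mass function. The outcomes $s\ge1$ contribute

$$\frac{\eta^2}{2J}\sum_{s\ge1}\frac{\big(\sum_jb_j(s)u_j^{-1/2}\big)^2}{\sum_jb_j(s)}.\tag{A.1}$$

Since $(x+x')^2/(w+w')\le x^2/w+x'^2/w'$, we may treat the atoms above and below $1/k$ separately.

By Cauchy–Schwarz, the atoms $u_j>1/k$ contribute at most $\sum_{u_j>1/k}u_j^{-1}\le4k/3$ to the sum over $s$.

If any atoms remain, let $u_*$ be the largest and let $b_*$ be its binomial mass function. As $u_*\le\min(1/k,1/2)$, we have $(1-u_*)^k\ge1/4$. For $u_j\le u_*$ and $s\ge1$, it follows that $b_j(s)\le4(u_j/u_*)b_*(s)$. Hence

$$\sum_{u_j\le u_*}b_j(s)u_j^{-1/2}\le8b_*(s)u_*^{-1/2}.$$

These atoms contribute at most $64u_*^{-1}\sum_{s\ge1}b_*(s)\le64k$. So (A.1) is at most $33k\eta^2/J$.

The probabilities of $s=0$ differ by at most

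$$\frac\eta{2J}\sum_j\min(ku_j,1)\,u_j^{-1/2}\le\frac{2\eta\sqrt k}J.$$

This outcome has probability at least $1/2$ under $\pi_k$, so it contributes at most $8k\eta^2/J^2$. ∎

## B Proof of Lemma 3.3

We must show that distinct parameters have separated risks, and that recovering the parameter takes $c\eta^{-2}J\log J$ tosses.

*Proof of the first claim.* Let $j$ be the largest index at which $\sigma$ and $\sigma'$ differ. The variable $Y=1-\prod_{i>j}(1-x_i)$ has the same law under both and is independent of $x_j$. With $\psi(x)=\sqrt{Y+(1-Y)x}$,

$$|r_j(\sigma)-r_j(\sigma')|=\eta2^j\,\mathbb E\int\psi\,d\kappa_j.\tag{B.1}$$

The integral is always nonnegative, because $\psi$ is concave.

By (3.3),
$$\mathbb E\sqrt{x_i}\le\frac32\sum_{r\ge0}\frac12\,3^{-r}2^{r-i}=\frac94\,2^{-i}.$$
Since $\sqrt Y\le\sum_{i>j}\sqrt{x_i}$, this gives $\mathbb E\sqrt Y\le\frac942^{-j}$. By Markov's inequality, $Y\le21v_j<1/2$ with probability at least $1/2$. On that event, for $0\le x\le4v_j$,

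$$-\psi''(x)=\frac{(1-Y)^2}{4(Y+(1-Y)x)^{3/2}}\ge\frac{v_j^{-3/2}}{2000}.$$

The law $\frac34\delta_0+\frac14\delta_{4v_j}$ has mean $v_j$ and variance $3v_j^2$. On the same event, therefore, $\int\psi\,d\kappa_j\ge3\cdot2^{-j}/4000$. Substitution in (B.1) proves the claim. ∎

*Proof of the second claim.* We first bound likelihood ratios for every possible outcome. Consider $t=4^l$ flips of coin $j$, where $l\ge1$, of which $s$ show 1. With $b(x)=x^s(1-x)^{t-s}$, the likelihood ratio is $\lambda_l=\int b\,d\mu_j'\big/\int b\,d\mu_j$. We claim that

$$|\lambda_l-1|\le128\,\eta\,2^{l}\,2^{-|j-l|}.\tag{B.2}$$

For $j\le l$ this follows from $|\kappa_j|\le3\mu_j$. Suppose instead that $g=j-l\ge1$. Then $1/t$ is an atom of $\mu_j$ with mass $3^{-g}/2$, so

$$\int b\,d\mu_j\ge3^{-g}t^{-s}/8.$$

Subtract from $b$ its first-order Taylor polynomial at zero. The remainder is $(1-x)^t-1+tx$ if $s=0$, is $x((1-x)^{t-1}-1)$ if $s=1$, and is $b(x)$ if $s\ge2$. In each case it has constant sign on $[0,1/t]$ and absolute value at most $t^{-s}(tx)^2$ there.

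The measure $\kappa_j$ annihilates affine functions and is supported on $[0,4v_j]\subseteq[0,1/t]$. Its positive and negative parts each have mass one. Hence $|\int b\,d\kappa_j|\le t^{-s}16^{1-g}$, and

$$|\lambda_l-1|\le128\,\eta\,2^j(3/16)^g\le128\,\eta\,2^{l-g}.$$

This proves (B.2).

Now take a strategy with budget $m$. Supply its tosses in batches that raise the count in a block to $4,16,64,\dots$, starting a new batch only when needed. Say that a batch has level $l$ if it raises the count to $4^l$. If the strategy uses $k$ tosses of a block, the sum of $4^l$ over that block's batches is at most $6k$.

Let $P_\sigma$ be the law of the batched transcript, including the private randomness. Let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. Blocks and coins are independent. So, given the past, the likelihood ratio of a level-$l$ batch between $\sigma$ and $\sigma^j$ is $(\lambda_l/\lambda_{l-1})^{\pm1}$, where $\lambda_0=1$. By (3.3) and (B.2), its logarithm is at most $w=512\,\eta\,2^l2^{-|j-l|}$ in absolute value.

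Two laws whose log likelihood ratio is bounded by $w$ satisfy $\mathrm{KL}(P\|P')\le w\|P-P'\|_1\le2w^2$. Summed over $j$, the conditional divergences of a level-$l$ batch are thus at most $C\eta^24^l$. The chain rule gives, for every $\sigma$,

$$\sum_j\mathrm{KL}(P_\sigma\|P_{\sigma^j})\le C\eta^2m.\tag{B.3}$$

We finish with a standard change of measure. Let $\hat\sigma$ be the output. Data processing on the event $\{\hat\sigma=\sigma\}$ gives

$$\mathrm{KL}(P_\sigma\|P_{\sigma^j})\ge0.6\log\frac1{P_{\sigma^j}[\hat\sigma=\sigma]}-\log2.$$

The output can equal at most one neighbor of the true parameter. Hence the average of $P_{\sigma^j}[\hat\sigma=\sigma]$ over $\sigma$ and $j$ is at most $1/J$. Jensen's inequality and (B.3) now give $C\eta^2m\ge J(0.6\log J-\log2)$. ∎

## C Proof of Theorem 3.1

We verify the six entries of the table. Clearly $m\le m_{\rm obl}$. Lemma 2.1 is always applied with $\gamma=\epsilon/100$.

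*Upper bounds.* Theorem 5.1 and the paragraph after it give all three oblivious bounds.

For the adaptive bound on a finite class, treat each rule separately. Draw a block and query one uniform subset. If the rule is correct, output 0. Otherwise make further independent queries until it errs again. If this takes $T$ further queries, output $(2T-1)a_T$.

Let $p$ be the block's error rate. Since $\sum_t(2t-1)a_tx^{t-1}=(1-x)^{-3/2}$, the output has conditional mean $\sqrt p$. Since $a_t\le t^{-1/2}$ (see Appendix D), its second moment is at most $4p\,\mathbb ET=4$ when $p>0$, and is zero when $p=0$. The expected number of queries is at most two. Average $C|\mathcal H|\epsilon^{-2}$ copies per rule. Chebyshev's inequality controls the errors, and Markov's inequality controls the total cost.

*Lower bounds for finite classes.* Take a nonconstant $h$, the label $y=0$, and a single coin. Choose features so that $h(\zeta_b(\xi))=\xi$.

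With one block, an accurate estimate distinguishes the biases $1/4$ and $(1/2+3\epsilon)^2$. Each toss contributes divergence $O(\epsilon^2)$, so $m\ge c\epsilon^{-2}$.

For oblivious procedures, use Section 3.1 with $\eta=400\epsilon$ and $8^J$ blocks. Draw the biases either all from $\pi$ or all from $\pi'$. By (3.1) and the concentration bound in Lemma 3.2, the estimate identifies the case with probability at least $2/3-o(1)$. By Lemma 3.1, any fixed allocation of $m$ tosses gives total variation distance at most $\frac12(e^{41m\eta^2/J}-1)^{1/2}$. Hence $m_{\rm obl}\ge cJ/\eta^2$.

*Lower bound when $\mathfrak s=\infty$.* By the pigeonhole principle, there are arbitrarily large stars with a constant label. Use the planted game with $\eta=400\epsilon$. By the first part of Lemma 3.2, minimizing $\tilde R(h_i)$ over $1\le i\le M$ finds $\theta$ with probability at least $2/3-o(1)$. By the second part, $m>J^2/(200\eta^2)$.

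*Lower bound for infinite classes with $\mathfrak s<\infty$.* We first extract a chain by a known Ramsey argument; compare [1].

Start with $\mathcal H_0=\mathcal H$. Choose a point $z_i$ on which $\mathcal H_{i-1}$ is not unanimous. Choose $y_i$ so that $\mathcal H_i=\{h\in\mathcal H_{i-1}:h(z_i)=y_i\}$ is infinite, and choose $h_i\in\mathcal H_{i-1}\setminus\mathcal H_i$. Then $h_j$ is correct on $(z_i,y_i)$ for $i<j$ and wrong for $i=j$.

Pass to an infinite subsequence with constant label $y$. By Ramsey's theorem we may also assume that, for $i>j$, the rule $h_j$ is either always correct on $z_i$ or always wrong. The first case gives arbitrarily large stars. Therefore $h_j(z_i)\ne y$ exactly when $i\ge j$.

Use the nested game with $\eta=10^4\epsilon$. Let $\zeta_b(\xi)=z_i$ for the largest $i$ with $\xi_i=1$, and let $\zeta_b(\xi)=z_2$ if there is none. Then $h_j$ errs in block $b$ with probability $1-\prod_{i\ge j}(1-x_{b,i})$. With enough blocks, $\max_j|R(h_j)-r_j(\sigma)|\le\epsilon/2$ with probability at least $0.99$, for every $\sigma$.

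By Lemma 3.3, distinct vectors $r(\sigma)$ are more than $3\epsilon$ apart in the maximum norm. The estimates therefore recover $\sigma$ with probability at least $0.6$. The same lemma gives $m\ge c\epsilon^{-2}L\log L$. ∎

## D Proof of Theorem 5.1

We must show that each of the three conditions on $N$ makes $\tilde R$ uniformly $\epsilon/2$-close to $\hat R_n$ with probability $0.9$.

We use two published results. Say that a countable class $\mathcal G$ with envelope $G$ has *type* $(A,v)$, where $A\ge e$ and $v\ge1$, if its covering numbers satisfy

$$\mathcal N\big(\mathcal G,L_2(\nu),r\|G\|_{L_2(\nu)}\big)\le(A/r)^v$$

for all $0<r\le1$ and all finitely supported probability measures $\nu$.

First, a class whose subgraphs have VC dimension at most $V$, where $V\ge1$, has type $(C,2V)$ [15, Theorem 2.6.7].

Second, suppose that $\mathcal G$ has type $(A,v)$, that $\sup_g\mathbb Eg^2\le1\le\mathbb EG^2$, and that $G\le\sqrt\tau$. Put $D=v\log(A\sqrt{\mathbb EG^2})$. Then for i.i.d. $\omega_1,\dots,\omega_N$, [2, Corollary 5.1] gives

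$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1N\sum_{i=1}^Ng(\omega_i)-\mathbb Eg\Big|\le C\Big(\sqrt{\frac DN}+\frac{D\sqrt\tau}N\Big).\tag{D.1}$$

*Proof.* We have $a_1=1$ and $a_{t+1}/a_t=1-1/(2t)$. It follows that $a_t$ decreases, that $ta_t$ is nondecreasing, and that $a_t\le t^{-1/2}$.

The data of one round form a list $\omega=((z_1,y_1),\dots,(z_K,y_K))$ of features and labels. Let $T_h$ be the time at which $h$ would first err if sampling continued forever. It is independent of $K$, so

$$\mathbb Eg_h=\sum_{t\le\tau}a_t\Pr[T_h=t],\qquad\mathbb Eg_h^2=\sum_{t\le\tau}ta_t^2\Pr[T_h=t]\le1.$$

By (5.1), $0\le\hat R_n(h)-\mathbb Eg_h\le\tau^{-1/2}\le\epsilon/4$. The first case now follows from Chebyshev's inequality and a union bound.

For the other cases, use the envelope $G=\sqrt K$, which satisfies $1\le\mathbb EG^2\le CL$. By (D.1) and Markov's inequality, $N\ge CD\epsilon^{-2}$ rounds suffice. It remains to bound $D$.

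Suppose that the VC dimension is at most $d$. Given $\nu$, let $\tilde\nu$ be the probability measure on $\mathcal Z$ proportional to $\int K\sum_{t\le K}\delta_{z_t}\,d\nu$. The normalizing constant is $\int K^2d\nu\le\tau\|G\|^2_{L_2(\nu)}$. Since

$$(g_h-g_{h'})^2\le K\sum_{t\le K}\mathbb I\big(h(z_t)\ne h'(z_t)\big),$$

we obtain
$$\|g_h-g_{h'}\|_{L_2(\nu)}\le\sqrt\tau\,\|G\|_{L_2(\nu)}\|h-h'\|_{L_2(\tilde\nu)}.$$
Thus $\{g_h\}$ has type $(C\sqrt\tau,2d)$, and $D\le CdL$. This proves the third case.

Finally, suppose that $\mathfrak s<\infty$. We use a compression property of the star number [5, 6]: every finite list of labeled points has a sublist of length at most $\mathfrak s$ with the same consistent rules. To see this, take a minimal such sublist. For each of its points, some rule errs on that point and on no other point of the sublist. The sublist is therefore a star.

Fix $\omega$ and a real number $u$. If $u<0$, then $g_h(\omega)>u$ for every $h$. If $u\ge0$, monotonicity of $ta_t$ shows that $g_h(\omega)>u$ exactly when $t_u\le T_h\le K$, where $t_u=\min\{t:ta_t>u\}$. This event is determined by whether $h$ is consistent with two initial segments of $\omega$. It is therefore determined by the values of $h$ at no more than $2\mathfrak s$ points.

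If the subgraphs of $\{g_h\}$ shatter $V$ pairs $(\omega,u)$, then $\mathcal H$ has at least $2^V$ restrictions to some set of at most $2V\mathfrak s$ points. Sauer's lemma gives $2^V\le(2V\mathfrak s+1)^{\mathfrak s}$. Hence $V$ is bounded in terms of $\mathfrak s$ alone, and $D\le C_{\mathfrak s}\log L$. This proves the second case. ∎
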